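# PPA: Expert Advice with Convex-plus-Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret guarantee of expert-based architecture search assumes that the loss is convex in the mixture weights, although the mixture is fed to a non-linear network. This paper determines the attainable regret for *composite* losses, which include sums of a convex and a smooth non-convex function, and convex functions of smooth maps. When the Lipschitz and smoothness constants in the $\ell_1$ norm are one, our forecaster has expected regret $O((T\ln N)^{2/3})$ over $T$ rounds against the globally best mixture of $N$ experts. For $N\ge T^3$ the minimax regret is $\Theta(\min\{T,(T\ln N)^{2/3}\})$, and for all $N$ and $T$ it is $\min\{T^{2/3},N^{1/4}\sqrt T\}$ up to logarithmic factors. Convex losses alone, and smooth losses alone, admit regret $O(\sqrt{T\ln N})$.

We also prove a converse. On $n$-dimensional convex domains of bounded diameter, average regret $\varepsilon$ is attainable in $\mathrm{poly}(\ln n,1/\varepsilon)$ rounds if and only if the domains are $\varepsilon$-approximated by mixtures of $\exp(\mathrm{poly}(\ln n,1/\varepsilon))$ experts. The results are information-theoretic: the forecaster is randomized, observes the whole loss function, and is not computationally efficient.

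## 1 Introduction

Differentiable Neural Architecture Search (**NAS**) replaces the choice among $N$ operations by a mixture, whose weights are learned while the network is trained [2]. Nayman et al. [1] recast this task as *Prediction with Expert Advice* (**PEA**) [4]. Their optimizer, XNAS, combines the Exponentiated-Gradient (EG) rule [3] with a rule for discarding experts. Its regret after $T$ rounds is $O(\sqrt{T\ln N})$, with no stationarity assumption.

This guarantee requires convex losses, and a mixture that passes through further layers need not have one. The assumption matters. On the loss $u_1u_2$, EG stays at the uniform mixture and pays $1/4$ per round, while either expert pays nothing. General non-convex forecasters [5–8] restore sublinear regret, but their bounds are polynomial in $N$ and say nothing until $T$ exceeds $N$. This leaves a basic question about the PEA approach: is the logarithmic dependence on $N$ a property of mixtures of experts, or only a consequence of convexity?

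We show that it survives for a large class of losses that are neither convex nor smooth (Section 2.1). Our forecaster, *Partial Posterior Averaging* (PPA), keeps a distribution over mixtures, conditions it on a random number of sampled experts, and plays the resulting mean (Section 2.2). We prove matching lower bounds, which show that the sum of a convex and a smooth loss is strictly harder than either summand (Section 3.1). With Lipschitz and curvature constants equal to one, the picture is as follows.

| Losses | Minimax regret against the best mixture | Source |
|---|---|---|
| Convex | $O(\sqrt{T\ln N})$ | [3, 4] |
| Smooth | $O(\sqrt{T\ln N})$ | Proposition 1 |
| **Composite** | $\Theta(\min\{T,(T\ln N)^{2/3}\})$ for $N\ge T^3$ | Theorems 1 and 2 |
| Weakly convex | $\Theta(T)$ for $N\ge 12T$ | Proposition 2 |

Additionally, we characterize the convex domains on which such losses can be learned with polylogarithmic dependence on the dimension. Up to polynomial changes in the parameters, they are the approximate convex hulls of quasi-polynomially many experts (Theorem 3).

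## 2 Proposed Approach

We first describe the search space and the losses, and then the forecaster. Throughout, $N\ge2$, $L>0$, $\beta\ge0$, and $c,C$ denote positive absolute constants.

### 2.1 Architecture Space and Losses

**PEA Settings.** Let $\Delta$ be the probability simplex in $\mathbb R^N$, with vertices $e_1,\dots,e_N$ and norm $\|\cdot\|=\|\cdot\|_1$. In round $t$ the forecaster draws $u_t\in\Delta$, then observes a function $\ell_t:\Delta\to\mathbb R$ and pays $\ell_t(u_t)$. In NAS, $\ell_t(u)$ is the validation loss of the current network when the experts' feature maps are mixed with weights $u$. We measure

$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\ell_t(u_t)-\min_{u\in\Delta}\sum_{t=1}^T\ell_t(u).$$

This is at least the regret against the best single expert. For a class $\mathcal F$ of losses, the minimax regret $\mathcal R_T(\mathcal F)$ is the infimum over forecasters of the supremum of $\mathrm{Regret}_T$ over sequences in $\mathcal F$.

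**Composite Losses.** A continuously differentiable $q:\Delta\to\mathbb R$ is *$\beta$-smooth* if

$$|\langle\nabla q(u)-\nabla q(v),z\rangle|\le\beta\|u-v\|\,\|z\|\qquad\text{whenever }\textstyle\sum_iz_i=0 .$$

Let $\mathcal S(L,\beta)$ be the class of $L$-Lipschitz, $\beta$-smooth functions. No convexity is assumed. The constant $L$ plays the role of the reward bound in [1].

A loss $\ell$ belongs to the *composite* class $\mathcal C(L,\beta)$ if for every $u\in\Delta$ there is $q_u\in\mathcal S(L,\beta)$ with

$$q_u\le\ell\ \text{ on }\Delta,\qquad q_u(u)=\ell(u).$$

Such a loss is $L$-Lipschitz. The class $\mathcal C(L,0)$ consists of the convex $L$-Lipschitz losses. For $\beta>0$ the class also contains:

- sums of a convex and a $\beta$-smooth function whose Lipschitz constants add up to at most $L$;
- finite maxima of functions in $\mathcal S(L,\beta)$;
- losses $h(F(u))$, where $h$ is convex and $1$-Lipschitz on a normed space, and $F$ is $L$-Lipschitz with a $\beta$-Lipschitz derivative.

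In the last case, take $q_u(v)=h(F(u))+\langle g,F(v)-F(u)\rangle$ with $g\in\partial h(F(u))$. This covers a hinge or absolute-error criterion applied to a smooth network.

### 2.2 PPA: Partial Posterior Averaging

PPA maintains a probability measure $P$ on $\Delta$. Write $\langle f,P\rangle=\int f\,dP$. With $P$ we associate the following experiment: draw $U\sim P$, then draw experts $i_1,i_2,\dots$ independently from $U$. Let

$$W_n=e_{i_1}+\dots+e_{i_n}.$$

The posterior law of $U$ given $i_1,\dots,i_n$ depends only on $W_n$. Denote it by $P^{(n)}$ and its mean by $X_n$.

The parameters are an integer $m\ge0$ and numbers $0<\theta_1\le\dots\le\theta_m\le1$. Set

$$n_a=2^a-1,\qquad k=\max\{1,\lceil\beta/L\rceil\},\qquad k_b=16^bk,\qquad\lambda=L\sqrt{T/(k\ln N)}.$$

The regularizer is a weighted sum of Shannon entropies of the experiment,

$$\Psi(P)=\lambda\sum_{a=0}^m\sum_{b\ge0}32^{-b}H_P(W_{n_a+k_b}\mid W_{n_a})+\sum_{a=1}^m\frac{2L}{\theta_a}H_P(W_{n_a}).\tag{1}$$

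> **Algorithm 1: PPA.** For rounds $t=1,\dots,T$:
> 1. Let $P_t$ minimize $\langle\sum_{s<t}\ell_s,P\rangle-\Psi(P)$.
> 2. Draw a level $\alpha\in\{0,\dots,m\}$ with $\Pr[\alpha<a]=\theta_a$ for $1\le a\le m$.
> 3. Draw $j$ uniformly from $\{0,\dots,n_\alpha\}$.
> 4. Run the experiment of $P_t$ for $j$ samples and predict $u_t=X_j$.
> 5. Observe $\ell_t$.

When $j=0$ the forecaster plays a mean mixture, as EG does. As $j$ grows, its prediction approaches a sample from $P_t$. Averaging suits the convex part of the loss, sampling suits the non-convex part, and the random level balances the two.

## 3 Analysis and Discussion

### 3.1 Theoretical Analysis

The upper bound rests on two lemmas. All proofs are in Section 6 of the supplementary material.

**Smooth Functions See Few Samples.** For measures $Q,P$, let $\mathrm{KL}_n(Q\|P)$ be the relative entropy between the two laws of $W_n$, and put

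$$D(Q\|P)=\sum_{b\ge0}32^{-b}\,\mathrm{KL}_{k_b}(Q\|P).$$

**Lemma 1.** *Every $q\in\mathcal S(L,\beta)$ satisfies $|\langle q,Q\rangle-\langle q,P\rangle|\le32L\sqrt{D(Q\|P)}$.*

**Averaging After Conditioning.** For a measure $\mu$ with mean $\bar\mu$, let $J(\mu)$ be the supremum of $|\langle q,\mu\rangle-q(\bar\mu)|$ over $\beta$-smooth $q$.

**Lemma 2.** *For every $P$ and $n\ge1$,*

$$\frac1n\sum_{j=0}^{n-1}\mathbb E\,J(P^{(j)})\le9\beta\sqrt{\frac{\ln N}{n}}.$$

**Regret Bounds.** Our main upper bound holds for all parameters.

**Theorem 1 (PPA Regret Bound).** *There is a choice of $m,\theta_1,\dots,\theta_m$, depending only on $N,T,L,\beta$, for which PPA satisfies, on every sequence in $\mathcal C(L,\beta)$,*

$$\mathrm{Regret}_T\le C\,L^{1/3}(\beta T\ln N)^{2/3}+C\sqrt{L(L+\beta)T\ln N}\,\ln\!\Big(2+\frac{\beta T}{L}\Big).$$

At $\beta=0$ this is the EG bound $O(L\sqrt{T\ln N})$. At $\beta=L$ it is $O(L(T\ln N)^{2/3})$, and neither exponent can be lowered.

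**Theorem 2 (Minimax Regret).** *Let $\mathcal R=\mathcal R_T(\mathcal C(L,L))$.*

*(a) If $N\ge T^3$, then*

$$cL\min\{T,(T\ln N)^{2/3}\}\le\mathcal R\le CL\min\{T,(T\ln N)^{2/3}\}.$$

*(b) For all $N\ge2$ and $T\ge1$,*

$$cL\min\{T^{2/3},N^{1/4}\sqrt T\}\le\mathcal R\le CL\min\{T^{2/3},N^{1/4}\sqrt T\}\ln^2(NT).$$

*The lower bounds already hold for i.i.d. losses, each the sum of one fixed quadratic and a convex function.*

**Other Search Spaces.** Let $K\subset\mathbb R^n$ be compact and convex, with diameter at most $2$ in an arbitrary norm. Define $\mathcal S$ and $\mathcal C$ on $K$ as above, using that norm and $L=\beta=1$. Let $T_{\mathcal F}(\varepsilon)$ be the least $T\ge1$ with $\mathcal R_T(\mathcal F)<\varepsilon T$. Let $V(\varepsilon)$ be the least number of points of $K$ whose convex hull is within $\varepsilon$ of every point of $K$.

**Theorem 3 (Learnable Domains).** *For $0<\varepsilon<1$ and $r=T_{\mathcal S}(\varepsilon/5)$,*

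$$T_{\mathcal S}(2\varepsilon)\le T_{\mathcal C}(2\varepsilon)\le\frac{C\ln^2(2V(\varepsilon))}{\varepsilon^3},\qquad V(\varepsilon)\le37\,n\,r^2\ln\!\Big(\frac{15}{\varepsilon}\Big)\,4^{T_{\mathcal S}(\varepsilon^2/(75r))}.$$

*Consequently, for any family of such domains, if one of $T_{\mathcal S}(\varepsilon)$, $T_{\mathcal C}(\varepsilon)$, $\ln V(\varepsilon)$ is bounded by a polynomial in $\ln n$ and $1/\varepsilon$, then so are the other two.*

Convex losses behave differently. They have dimension-free regret on the Euclidean ball, for which $\ln V(1/2)$ grows linearly with $n$.

### 3.2 Key Properties and Discussion

#### 3.2.1 The Source of the Exponent

Conditioning on $n$ samples uses at most $n\ln N$ nats and leaves an averaging error of order $\sqrt{\ln N/n}$ per round. A generic analysis would pay $\sqrt{Tn\ln N}$ for this information and give $T^{3/4}$. PPA pays only of order $n\ln N$. The convex part of the loss contributes non-negative increments between levels, and occasional predictions from lower levels offset their fluctuations. Balancing $n\ln N$ against $T\sqrt{\ln N/n}$ gives $(T\ln N)^{2/3}$.

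For smooth losses no averaging is needed, and the convex rate is recovered.

**Proposition 1.** $\mathcal R_T(\mathcal S(L,\beta))\le C\sqrt{L(L+\beta)T\ln N}$.

On the other hand, the smooth minorants cannot be replaced by a curvature bound along lines. Call $\ell$ *$\beta$-weakly convex* if $s\mapsto\ell(u+sz)+\beta s^2/2$ is convex on every segment in $\Delta$ with $\|z\|=1$. Every loss in $\mathcal C(L,\beta)$ has this property.

**Proposition 2.** *If $N\ge12T$, the minimax regret for $L$-Lipschitz, $L$-weakly convex losses is at least $LT/64$.*

#### 3.2.2 Scope for Architecture Search

**Whole Cells.** The weights of $E$ edges range over a product of simplices, which is the convex hull of $N^E$ architectures. The change of variables in Section 6.5 therefore gives Theorem 1 with $E\ln N$ in place of $\ln N$, for the norm $\max_e\|u^{(e)}\|_1$. The comparator is then the best joint setting of all edges.

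**Alternating Training.** The upper bound is proved for every realized sequence, in terms of conditional expected losses. It thus also applies when $\ell_t$ depends on earlier predictions.

**Limitations.** We treat the search stage and not the final discretization. Networks with non-smooth hidden activations need not give composite losses. Also, no polynomial-time forecaster can satisfy Theorem 1 unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, if $A$ is the adjacency matrix of a graph, then $\min_\Delta u^\top(I+A)u$ is the reciprocal of its independence number [23], and repeating this loss for polynomially many rounds would reveal that number.

## 4 Related Work

Exponential weights on a continuum [5, 6], perturbed leaders [7] and dual averaging over measures [8] attain global regret bounds for Lipschitz non-convex losses. On the simplex, the best of these general guarantees has order $\sqrt{NT}$ up to logarithms. Other work weakens the benchmark to local regret [9], or assumes that a reparameterization makes the losses convex [10, 11]. Composite and weakly convex objectives are standard in Euclidean optimization, where guarantees concern stationarity [12]. We know of no earlier global regret bound for composite losses that is polylogarithmic in $N$. For convex losses, the role of the domain's geometry was studied in [22].

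Several tools are borrowed. Approximating a mixture by sampled vertices is Maurey's method [13], and Bernstein polynomials are used for optimization over the simplex in [14]. The use of several scales in Lemma 1 follows the idea of chaining [15]. Lemma 2 adapts the pinning, or correlation rounding, argument [16–18] to smooth functions. Playing a posterior mean recovers the EG rate for convex losses in [19].

Our lower bounds use Feldman's maximum over a random subset of a code, and his smooth bumps with disjoint supports [20]. His convex losses have small regret. The added ingredient in Theorem 2 is a quadratic barrier that penalizes averaging the codewords. Theorem 3 uses sample compression [21].

## 5 Conclusion

For composite losses, mixtures of experts keep their logarithmic dependence on $N$ without convexity. When experts are plentiful, the exponent in the regret rises from $1/2$ to $2/3$, and this is unavoidable. Up to polynomial factors, approximate mixtures of few experts are also the only domains on which such guarantees hold. It remains to find natural subclasses on which the rate can be reached efficiently from back-propagated gradients.

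# Supplementary Material

## 6 Proofs

### 6.1 Proof of Lemma 1

We use two consequences of $\beta$-smoothness. For a martingale $Z_0,\dots,Z_s$ in $\Delta$, Taylor's formula gives

$$|\mathbb Eq(Z_s)-\mathbb Eq(Z_0)|\le\frac\beta2\sum_{r=1}^s\mathbb E\|Z_r-Z_{r-1}\|^2.\tag{2}$$

Also, whenever the four points lie in $\Delta$,

$$|q(u+x+y)-q(u+x)-q(u+y)+q(u)|\le\beta\|x\|\|y\|.\tag{3}$$

**Bernstein Polynomials.** Let $B_sq(u)=\mathbb E[q(W_s/s)\mid U=u]$. Given $U=u$, the martingale $(W_r+(s-r)u)/s$ has steps of norm at most $2/s$. By (2),

$$\|q-B_sq\|_\infty\le2\beta/s.\tag{4}$$

Moreover, $B_sq$ is $\beta$-smooth. For $s=1$ it is linear. For $s\ge2$, viewed as a homogeneous polynomial of degree $s$, it satisfies

$$\partial_i\partial_jB_sq(u)=s(s-1)\,\mathbb E\big[q\big((W_{s-2}+e_i+e_j)/s\big)\mid U=u\big].$$

By (3), its Hessian on the pair $e_i-e_{i'}$, $e_j-e_{j'}$ has absolute value at most $s(s-1)\beta(2/s)^2\le4\beta$. Every zero-sum vector $z$ is a non-negative combination of such differences with total weight $\|z\|/2$. The smoothness claim follows.

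**Expansion.** Subtract a constant from $q$ to obtain $g_0$ with $\|g_0\|_\infty\le L$, and define $g_{b+1}=g_b-B_{k_b}g_b$. Then $g_b$ is $2^b\beta$-smooth. Since $\beta/k\le L$, (4) gives $\|g_b\|_\infty\le16L\,8^{-b}$ for all $b$. Hence $g_0=\sum_bB_{k_b}g_b$, with uniform convergence.

Now $\langle B_sg,P\rangle=\mathbb E_P\,g(W_s/s)$. Pinsker's inequality and Cauchy–Schwarz yield

$$|\langle q,Q\rangle-\langle q,P\rangle|\le16L\sum_b8^{-b}\sqrt{2\,\mathrm{KL}_{k_b}(Q\|P)}\le16\sqrt2\,L\Big(\sum_b2^{-b}\Big)^{1/2}\sqrt{D(Q\|P)}.$$

The right side equals $32L\sqrt{D(Q\|P)}$. ∎

### 6.2 Proof of Lemma 2

Let $H_j\in[0,\ln N]$ be the expected entropy of the probability vector $X_j$. Since $(X_j)$ is a martingale, Pinsker's inequality gives

$$\mathbb E\|X_j-X_{j-1}\|^2\le2\,\mathbb E\,\mathrm{KL}(X_j\|X_{j-1})=2(H_{j-1}-H_j).$$

Fix $s\ge1$ and consider the martingale

$$Z_r=\mathbb E[W_s/s\mid i_1,\dots,i_r]=\frac{W_r+(s-r)X_r}{s},\qquad0\le r\le s.$$

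Its increments are $\frac1s(e_{i_r}-X_{r-1})+\frac{s-r}s(X_r-X_{r-1})$. Their squared norms are at most $8/s^2+2\|X_r-X_{r-1}\|^2$. By (2), every $\beta$-smooth $q$ satisfies

$$|\langle B_sq,P\rangle-q(X_0)|\le4\beta/s+2\beta(H_0-H_s).$$

Together with (4), this gives $J(P)\le6\beta/s+2\beta(H_0-H_s)$. Applying this inequality to each posterior and taking expectations,

$$\mathbb EJ(P^{(j)})\le6\beta/s+2\beta(H_j-H_{j+s}).$$

The sum of $H_j-H_{j+s}$ over $j<n$ telescopes to at most $s\ln N$. With $x=\sqrt{\ln N/n}$, the average in the lemma is thus at most $\beta(6/s+2sx^2)$. If $x\le1$, the choice $s=\lceil\sqrt3/x\rceil$ bounds it by $(4\sqrt3+2)\beta x\le9\beta x$. If $x>1$, use $J\le2\beta$, which follows from (2) with one step. ∎

### 6.3 Proof of the PPA Regret Bound

The divergence associated with (1) is

$$D_\Psi(Q\|P)=\lambda\sum_{a=0}^m\mathbb E_Q\,D\big(Q^{(n_a)}\|P^{(n_a)}\big)+\sum_{a=1}^m\frac{2L}{\theta_a}\mathrm{KL}_{n_a}(Q\|P),$$

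where both posteriors are evaluated at the same value of $W_{n_a}$.

**The Update.** Let $F_t(P)=\langle\sum_{s<t}\ell_s,P\rangle-\Psi(P)$. The conditional entropies in (1) are at most $k_b\ln N$, so the series converges uniformly. Thus $F_t$ is weakly continuous on a compact set, and $P_t$ exists.

Put $P=P_t$, fix $Q$, and let $R=(1-s)P+sQ$ with $0<s<1$. Each entropy in (1) has the form $H(Y\mid W)$, possibly with trivial $W$. It satisfies

$$\begin{aligned}H_R(Y\mid W)&=-(1-s)\,\mathbb E_P\ln R(Y\mid W)-s\,\mathbb E_Q\ln R(Y\mid W)\\&\ge(1-s)H_P(Y\mid W)+sH_Q(Y\mid W)+s\,\mathbb E_Q\ln\frac{Q(Y\mid W)}{R(Y\mid W)}.\end{aligned}$$

Summing with the weights in (1) and using $F_t(P)\le F_t(R)$, we obtain $D_\Psi(Q\|R)\le F_t(Q)-F_t(P)$.

First take $Q$ to be the point mass at the uniform mixture and let $s\to0$. Since the terms with $a=0$ stay bounded, every value of every $W_{k_b}$ has positive probability under $P$. Taking $k_b\ge N$ shows that $P$ gives positive mass to the relative interior of $\Delta$, so all its posteriors are defined. For arbitrary $Q$, each term of $D_\Psi(Q\|R)$ now converges as $s\to0$, and Fatou's lemma gives $D_\Psi(Q\|P)\le F_t(Q)-F_t(P)$.

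With $Q=P_{t+1}$ this reads

$$\langle\ell_t,P_{t+1}\rangle+D_\Psi(P_{t+1}\|P_t)\le F_{t+1}(P_{t+1})-F_t(P_t).$$

Sum over $t$, compare $P_{T+1}$ with a point mass, and use $\Psi\ge0$:

$$\sum_{t=1}^T\big[\langle\ell_t,P_{t+1}\rangle+D_\Psi(P_{t+1}\|P_t)\big]\le\min_u\sum_{t=1}^T\ell_t(u)+\max\Psi.\tag{5}$$

**The Forecaster's Loss.** Fix a round and write $\ell=\ell_t$, $P=P_t$, $Q=P_{t+1}$. Shift $\ell$ so that $\min\ell=0$, and hence $\ell\le2L$. Let

$$\mathcal M=\{q\in\mathcal S(L,\beta):-2L\le q\le\ell\}.$$

This set contains every $q_u$ and is compact by Arzelà–Ascoli. Define

$$\hat\ell(\mu)=\max_{q\in\mathcal M}\langle q,\mu\rangle,\qquad y_j=\mathbb E_P\,\hat\ell(P^{(j)}).$$

Since $\hat\ell$ is convex and the posteriors form a martingale, $y_j$ is non-decreasing. Using the minorant at $X_j$, we have $\ell(X_j)\le\hat\ell(P^{(j)})+J(P^{(j)})$. Lemma 2 therefore gives

$$\mathbb E\,\ell(u_t)\le\mathbb E\,y_{n_\alpha}+9\beta\sqrt{\ln N}\;\mathbb E\,2^{-\alpha/2}.\tag{6}$$

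**The Loss of the Next Measure.** Let $q_a\in\mathcal M$ attain $\hat\ell(P^{(n_a)})$. It is a function of $W_{n_a}$. For $a\ge1$ put

$$h_a=\langle q_a-q_{a-1},P^{(n_a)}\rangle.$$

By the choice of $q_a$ we have $0\le h_a\le4L$. By the tower property, $\mathbb E_Ph_a=y_{n_a}-y_{n_{a-1}}$.

Now run the experiment under $Q$. Since $\ell\ge q_m$,

$$\langle\ell,Q\rangle\ge\mathbb E_Q\,q_m(U)=\langle q_0,Q\rangle+\sum_{a=1}^m\mathbb E_Q\langle q_a-q_{a-1},Q^{(n_a)}\rangle.$$

Apply Lemma 1, for each outcome of the samples, to replace the posteriors of $Q$ by those of $P$:

$$\langle\ell,Q\rangle\ge y_0+\sum_{a=1}^m\mathbb E_Qh_a-64L\sum_{a=0}^m\mathbb E_Q\sqrt{D(Q^{(n_a)}\|P^{(n_a)})}.\tag{7}$$

Given $W_{n_a}$, the order of the samples is uniform under both $P$ and $Q$. Hence $\bar h=\mathbb E[h_a\mid W_{n_a}]$ is the same function under both. With $z=\theta_a/(2L)$, the variational formula for relative entropy gives

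$$z\,\mathbb E_Q\bar h+\mathrm{KL}_{n_a}(Q\|P)\ge-\ln\mathbb E_Pe^{-z\bar h}\ge\mathbb E_P\big[z\bar h-z^2\bar h^2/2\big]\ge z(1-\theta_a)\mathbb E_P\bar h.$$

The last two steps use $0\le\bar h\le4L$. Therefore

$$\mathbb E_Qh_a\ge(1-\theta_a)(y_{n_a}-y_{n_{a-1}})-\frac{2L}{\theta_a}\mathrm{KL}_{n_a}(Q\|P).\tag{8}$$

The level was drawn with $\Pr[\alpha\ge a]=1-\theta_a$, so

$$y_0+\sum_{a=1}^m(1-\theta_a)(y_{n_a}-y_{n_{a-1}})=\mathbb E\,y_{n_\alpha}.$$

Combining this identity with (6)–(8) and $64L\sqrt D\le\lambda D+1024L^2/\lambda$,

$$\mathbb E\,\ell(u_t)\le\langle\ell,Q\rangle+D_\Psi(Q\|P)+\frac{1024(m+1)L^2}{\lambda}+9\beta\sqrt{\ln N}\;\mathbb E\,2^{-\alpha/2}.\tag{9}$$

**Tuning.** The double sum in (1), including its factor $\lambda$, is at most $2\lambda(m+1)k\ln N$. Counting the values of $W_{n_a}$ gives $H(W_{n_a})\le\min\{2^a\ln N,\,Na\}$. By (5) and (9),

$$\mathrm{Regret}_T\le C(m+1)L\sqrt{kT\ln N}+9\beta T\sqrt{\ln N}\;\mathbb E2^{-\alpha/2}+\sum_{a=1}^m\frac{2L}{\theta_a}\min\{2^a\ln N,Na\}.\tag{10}$$

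For $M\ge1$ and $0<\theta\le1$, take $\theta_a=\theta\min\{1,(2^a/M)^{3/4}\}$. Using $\Pr[\alpha=a-1]\le\theta_a$ and summing geometric series,

$$\mathbb E2^{-\alpha/2}\le2^{-m/2}+\frac{C\theta}{\sqrt M},\qquad\sum_{a\ge1:\,2^a\le M}\frac{2^a}{\theta_a}\le\frac{CM}\theta.\tag{11}$$

Let $x=(\beta T/L)^{2/3}(\ln N)^{-1/3}$. Take $\theta=1$, and let $M=2^m$ be the largest power of two not exceeding $\max\{1,x\}$. Since $M\ge x/2$, the second term of (10) is at most $CLx\ln N$. The third term is empty if $m=0$, and is at most $CLx\ln N$ otherwise. Finally,

$$Lx\ln N=L^{1/3}(\beta T\ln N)^{2/3},\qquad k\le1+\beta/L,\qquad m+1\le C\ln(2+\beta T/L).$$

This proves Theorem 1. ∎

### 6.4 Proof of Theorem 2

**Upper Bounds.** Theorem 1 and the trivial bound $2LT$ give the upper bound in (a), and that in (b) when $T<N^{3/2}$. If $T\ge N^{3/2}$, use (10) and (11) with

$$M=N,\qquad\theta=N^{3/4}/\sqrt T,\qquad m=\lceil\log_2T\rceil.$$

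The second term of (10) is at most $CLN^{1/4}\sqrt{T\ln N}$. The third is at most $CLN(\ln N+m^2)/\theta$. All three terms are thus at most $CLN^{1/4}\sqrt T\ln^2(NT)$.

**Barriers.** Put $c_0=1/16$. A *barrier of height $\kappa>0$*, indexed by a finite set $\Sigma$, consists of points $u_\sigma\in\Delta$, vectors $a_\sigma\in[-1,1]^N$, and a matrix $A\in[-1,1]^{N\times N}$ such that, for distinct $\sigma,\tau\in\Sigma$,

$$\langle a_\sigma,u_\sigma-u_\tau\rangle\ge c_0,\qquad u_\sigma^\top Au_\sigma=\kappa,\qquad u_\sigma^\top Au_\tau\le(1-c_0)\kappa.\tag{12}$$

**Lemma 3.** *If such a barrier exists with $|\Sigma|\ge16$, then $\mathcal R\ge cL\min\{\kappa T,\sqrt{\kappa T\ln|\Sigma|}\}$.*

*Proof.* Let $K$ be the convex hull of the $u_\sigma$, and set

$$g_\sigma(u)=\langle a_\sigma,u_\sigma-u\rangle,\qquad p=\frac{c_0\kappa}4,\qquad\delta=\frac{c_0Lp}8,\qquad\gamma=\min\Big\{1,\sqrt{\frac{\ln|\Sigma|}{8pT}}\Big\}.$$

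Note that $\kappa\le1$, so $p\le1/2$. Draw $\sigma^*$ uniformly from $\Sigma$. In each round form a set $S_t$ by including $\sigma^*$ with probability $(1-\gamma)p$ and every other index with probability $p$, all independently. Define

$$\ell_t(u)=\frac L8(\kappa-u^\top Au)+\frac L4\max_{\sigma\in S_t}\Big(\frac{c_0}2-g_\sigma(u)\Big)_++\frac L2\,\mathrm{dist}(u,K),$$

where an empty maximum is zero. The first term lies in $\mathcal S(L/4,L/4)$. The other two are convex, with Lipschitz constants $L/4$ and $L/2$. Thus $\ell_t\in\mathcal C(L,L)$. Moving to a nearest point of $K$ never increases the loss, so we may assume that $u_t\in K$.

For $u=\sum_\sigma\omega_\sigma u_\sigma\in K$, (12) gives

$$c_0(1-\omega_\sigma)\le g_\sigma(u)\le2(1-\omega_\sigma).$$

In particular, at most one index has $g_\sigma(u)<c_0/2$. If there is one, we say that $u$ *points to* it. With $g=\min_\sigma g_\sigma(u)\ge0$, we also have

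$$\kappa-u^\top Au\ge c_0\kappa\Big(1-\sum_\sigma\omega_\sigma^2\Big)\ge c_0\kappa\big(1-\max_\sigma\omega_\sigma\big)\ge\frac{c_0\kappa g}2.$$

Condition on $\sigma^*$. If $u$ does not point to $\sigma^*$, then

$$\mathbb E\,\ell_t(u)\ge\frac{Lp}4\Big[g+\Big(\frac{c_0}2-g\Big)_+\Big]\ge\delta.$$

If it does, the second summand acquires a factor $1-\gamma$, and $\mathbb E\,\ell_t(u)\ge(1-\gamma)\delta$. At $u_{\sigma^*}$ the expected loss equals $(1-\gamma)\delta$.

Compare the law of the sets with the law in which every index has probability $p$. This bounds the mutual information between $\sigma^*$ and $(S_1,\dots,S_T)$ by

$$T\,\mathrm{KL}\big(\mathrm{Ber}((1-\gamma)p)\,\|\,\mathrm{Ber}(p)\big)\le2\gamma^2pT\le\tfrac14\ln|\Sigma|.$$

By Fano's inequality, $u_t$ points to $\sigma^*$ with probability at most $\frac14+\ln2/\ln|\Sigma|\le\frac12$. The expected regret is therefore at least $\gamma\delta T/2$. ∎

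Both barriers below are indexed by a code $\Sigma\subset\{\pm1\}^d$, with $d\ge32$, satisfying

$$|\Sigma|\ge e^{d/8},\qquad\langle\sigma,\tau\rangle\le d/2\quad(\sigma\ne\tau).\tag{13}$$

Such a code exists for every $d$, by greedy selection and Hoeffding's inequality.

**A Hadamard Barrier.** Let $d$ be a power of two with $4d\le N$, and let $\mathsf H$ be a $\pm1$ matrix with $\mathsf H^\top\mathsf H=dI$. For $i\le d$ define

$$x(u)_i=u_i-u_{d+i},\qquad y(u)_i=u_{2d+i}-u_{3d+i}.$$

Choose $u_\sigma\in\Delta$ with $x(u_\sigma)=\sigma/(2d)$ and $y(u_\sigma)=\mathsf H\sigma/(2d^{3/2})$. This is possible because both vectors have $\ell_1$ norm at most $1/2$, and unused mass can be split equally between coordinates $1$ and $d+1$.

Define $a_\sigma$ and $A$ by $\langle a_\sigma,u\rangle=\langle\sigma,x(u)\rangle$ and $u^\top Av=y(u)^\top\mathsf Hx(v)$. Their entries lie in $\{0,\pm1\}$, and

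$$\langle a_\sigma,u_\tau\rangle=\frac{\langle\sigma,\tau\rangle}{2d},\qquad u_\sigma^\top Au_\tau=\frac{\langle\sigma,\tau\rangle}{4d^{3/2}}.$$

Thus (12) holds with $\kappa=1/(4\sqrt d)$.

**The Lower Bound in (b).** Let $d$ be the largest power of two not exceeding $\min\{N/4,T^{2/3}\}$, provided this minimum is at least $32$. Lemma 3 gives $\mathcal R\ge cLd^{1/4}\sqrt T$, as required. If the minimum is below $32$, the claimed rate is $O(L\sqrt T)$. In that case use the losses $L\xi_t(u_1-u_2)$ with independent random signs $\xi_t$, which give $\mathcal R\ge L\,\mathbb E|\sum_t\xi_t|\ge cL\sqrt T$.

**A Gaussian Barrier.** More experts allow a higher barrier on the same code.

**Lemma 4.** *There is an absolute constant $C_0$ such that, if $1\le\rho\le\sqrt d$ and $N\ge C_0e^{4\rho}d^4$, the code (13) indexes a barrier of height $\kappa\ge\rho/(28\sqrt d)$.*

*Proof.* We first use a continuum of experts. Let $\mu_\sigma$ be the Gaussian law on $\mathbb R^d$ with mean $\sqrt{\rho/d}\,\sigma$ and identity covariance. Set

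$$\mathsf A(v,v')=\sin\big(\langle v,v'\rangle/\sqrt d\big),\qquad\mathsf a_\sigma(v)=\mathbf 1\big[\langle\sigma,v\rangle\ge\sqrt{\rho d}\big].$$

Then $\int\mathsf a_\sigma\,d\mu_\sigma=1/2$. For $\tau\ne\sigma$, the threshold is at least half a standard deviation above the mean under $\mu_\tau$, so $\int\mathsf a_\sigma\,d\mu_\tau\le0.31$.

For independent real Gaussians $Z,Z'$ with means $z,z'$ and unit variances,

$$\mathbb Ee^{\mathrm isZZ'}=(1+s^2)^{-1/2}\exp\frac{2\mathrm iszz'-s^2(z^2+z'^2)}{2(1+s^2)}.$$

Taking $s=d^{-1/2}$ and multiplying over coordinates,

$$\iint\mathsf A\,d\mu_\sigma\,d\mu_\tau=b\sin\big(\phi\langle\sigma,\tau\rangle/d\big),$$

where

$$\phi=\frac{\rho/\sqrt d}{1+1/d}\le1,\qquad b=(1+1/d)^{-d/2}e^{-\rho/(d+1)}\in[1/e,1].$$

For $\sigma=\tau$ this equals $\kappa_0:=b\sin\phi\ge\rho/(7\sqrt d)$. For $\sigma\ne\tau$ it is at most $b\sin(\phi/2)\le0.57\kappa_0$.

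We now pass to finitely many experts. Let $\eta=\kappa_0/400$ and $R=e^\rho/\eta$. The density $r_\sigma$ of $\mu_\sigma$ relative to the standard Gaussian has second moment $e^\rho$, so $\mu_\sigma(r_\sigma>R)\le\eta$. Draw $n=N-1$ independent standard Gaussian vectors $v_i$, and put

$$w_{\sigma,i}=\frac{r_\sigma(v_i)\,\mathbf 1[r_\sigma(v_i)\le R]}{n},\qquad A_{ij}=\mathsf A(v_i,v_j),\qquad a_{\sigma,i}=\mathsf a_\sigma(v_i).$$

Set all entries with index $N$ to zero.

Consider the at most $3\cdot4^d$ statistics $\|w_\sigma\|$, $\langle a_\sigma,w_\tau\rangle$ and $w_\sigma^\top Aw_\tau$. Their continuous counterparts are $1$, $\int\mathsf a_\sigma\,d\mu_\tau$ and $\iint\mathsf A\,d\mu_\sigma d\mu_\tau$. Each mean is within $2\eta+2R^2/n$ of its counterpart, the two errors coming from truncation and from the terms $i=j$. Changing one $v_i$ changes each statistic by at most $4R^2/n$. By McDiarmid's inequality, each deviates from its mean by more than $\eta$ with probability at most $2\exp(-n\eta^2/(8R^4))$.

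Since $\eta\ge c/\sqrt d$, a large enough $C_0$ ensures $n\ge32dR^4/\eta^2$. By a union bound, for some choice of the $v_i$ all the statistics are within $4\eta=\kappa_0/100$ of their counterparts. Fix this choice and define

$$s_\sigma=\frac12\sqrt{\frac{\kappa_0}{w_\sigma^\top Aw_\sigma}}\in[0.497,0.503],\qquad u_\sigma=s_\sigma w_\sigma+(1-s_\sigma\|w_\sigma\|)e_N\in\Delta.$$

Then $u_\sigma^\top Au_\sigma=\kappa:=\kappa_0/4$. For $\tau\ne\sigma$,

$$u_\sigma^\top Au_\tau\le0.503^2\cdot0.58\,\kappa_0<0.6\,\kappa,\qquad\langle a_\sigma,u_\sigma-u_\tau\rangle\ge0.497\cdot0.49-0.503\cdot0.32>c_0.$$

This verifies (12). ∎

**The Lower Bound in (a).** For $T$ below an absolute constant, the linear losses above suffice. Otherwise take

$$\rho=\min\{(\ln N)/40,\sqrt T\},\qquad d=\lceil(\rho T)^{2/3}\rceil.$$

Since $N\ge T^3$ is large, we have $1\le\rho\le\sqrt d$ and $d\ge32$. Also,

$$C_0e^{4\rho}d^4\le CN^{1/10}N^{8/9}(\ln N)^{8/3}\le N.$$

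Lemmas 3 and 4 give $\mathcal R\ge cL(\rho T)^{2/3}\ge c'L\min\{T,(T\ln N)^{2/3}\}$. ∎

### 6.5 Proof of Theorem 3

**Few Experts Suffice.** Let $x_1,\dots,x_N$ attain $V(\varepsilon)$, repeating a point if needed so that $N\ge2$. Since the diameter is at most $2$, every zero-sum $z$ satisfies $\|\sum_iz_ix_i\|\le\|z\|_1$. Composition with $u\mapsto\sum_iu_ix_i$ therefore maps composite losses on $K$ into $\mathcal C(1,1)$ on $\Delta$. Theorem 1 gives regret at most $\varepsilon T+C(T\ln N)^{2/3}$ on $K$. Together with $\mathcal S\subset\mathcal C$, this proves the first claim.

**Few Experts Are Necessary.** Put

$$\delta=\varepsilon/5,\qquad\gamma=\frac{\delta^2}{3r},\qquad T'=T_{\mathcal S}(\gamma),\qquad M=6r\,2^{T'}.$$

For $a$ in the dual unit ball, let $g_a(x)=\max_{y\in K}\langle a,y-x\rangle$. This affine function belongs to $\mathcal S$ and has minimum zero on $K$.

*Claim.* For every non-empty finite subset $\mathcal B$ of the dual ball, some $x\in K$ has $g_a(x)\le3\delta$ for at least an $M^{-2}$ fraction of the $a\in\mathcal B$.

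Assume the claim, and apply it repeatedly to the uncovered part of a $\delta$-net of the dual ball of size at most $(3/\delta)^n$. This produces at most $1+M^2n\ln(3/\delta)$ points such that, for each $a$ in the net, $g_a\le3\delta$ at one of them. Since $|g_a-g_{a'}|\le2\|a-a'\|_*$ on $K$, for every $a$ in the dual ball we have $g_a\le\varepsilon$ at one of them. By the separation theorem, their convex hull is within $\varepsilon$ of all of $K$. This gives the stated bound on $V(\varepsilon)$.

It remains to prove the claim. Suppose that it fails for some $\mathcal B$.

*Compression.* Some forecaster has regret below $\delta r$ over $r$ rounds. On affine losses we may replace its predictions by their means. This gives a deterministic map $\Lambda$ from sequences of fewer than $r$ functionals to $K$.

Suppose that a family of functionals has a common point $x$ with $g_a(x)\le2\delta$. Then some sequence of fewer than $r$ of its members has a $\Lambda$-image at which $g_a\le3\delta$ for the whole family. Otherwise, presenting a violated $g_a$ in each of $r$ rounds would force regret above $\delta r$.

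*Bounded overlap.* Draw $a_1,\dots,a_M$ independently and uniformly from $\mathcal B$. Suppose that some $x$ has $g_{a_j}(x)\le2\delta$ for $3r$ indices. By compression, there are an index sequence of length below $r$ and $2r$ other indices $j$ with $g_{a_j}\le3\delta$ at its $\Lambda$-image. By independence and the failure of the claim, this has probability at most

$$M^r\cdot M^{2r}\cdot M^{-4r}<1.$$

Fix a draw for which it does not happen, and define

$$\varphi_j(x)=\frac{(2\delta-g_{a_j}(x))_+^2}{12r}.$$

Fewer than $3r$ of these functions are non-zero at any point. Hence any sum of them with coefficients in $\{0,\pm1\}$ has gradient norm at most $\delta$. Along a unit-speed segment its gradient is continuous and piecewise affine, with rate of change at most $1/2$. All these sums therefore belong to $\mathcal S$.

*A contradiction.* Choose $x_j$ with $g_{a_j}(x_j)=0$, so that $\varphi_j(x_j)=\gamma$. Join distinct $j,j'$ if $\varphi_{j'}(x_j)>0$ or $\varphi_j(x_{j'})>0$. This graph has average degree at most $6r-4$. By Turán's theorem it has an independent set of size $M/(6r)=2^{T'}$. Label its members by $z\in\{\pm1\}^{T'}$.

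Draw independent random signs $\xi_t$ and use the losses $\ell_t=-\xi_t\sum_zz_t\varphi_z$. Every forecaster has expected loss zero, whereas $x_\xi$ has loss $-\gamma$ in every round. Thus $\mathcal R_{T'}(\mathcal S)\ge\gamma T'$, contradicting the definition of $T'$.

The last assertion of the theorem follows by substituting a polynomial bound into the two inequalities. ∎

### 6.6 Proofs of Propositions 1 and 2

**Proposition 1.** Compute $P_t$ with $m=0$, and predict a sample $u_t\sim P_t$. By Lemma 1,

$$\langle\ell_t,P_t\rangle\le\langle\ell_t,P_{t+1}\rangle+\lambda D(P_{t+1}\|P_t)+256L^2/\lambda.$$

By (5), the regret is at most $256L^2T/\lambda+2\lambda k\ln N\le CL\sqrt{kT\ln N}$. ∎

**Proposition 2.** Take the code (13) with $d=6T$, so that $|\Sigma|\ge2^T$. Map each codeword $\sigma$ to the uniform distribution on the $d$ experts $(i,\sigma_i)$, out of $2d\le N$. These points are at mutual distance at least $1/2$. Label $2^T$ of them as $v_z$, with $z\in\{0,1\}^T$, and put

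$$b_z(u)=\big(\tfrac14-\|u-v_z\|\big)_+^2.$$

At most one $b_z$ is non-zero at any point. For independent fair bits $\xi_t$, use the $L$-Lipschitz losses

$$\ell_t=-\frac L2\sum_{z:\,z_t=\xi_t}b_z.$$

To verify weak convexity, restrict to a unit-speed segment with parameter $s$. There $-b_z$ is a non-decreasing function with a $2$-Lipschitz derivative, composed with a convex $1$-Lipschitz function. Hence $-b_z+s^2$ is convex. The $b_z$ are non-zero on disjoint intervals and have zero derivative wherever they vanish. So $\ell_t+Ls^2/2$ is convex on each piece and differentiable at the junctions, and is therefore convex.

The forecaster's expected loss is at least $-L/64$ per round, while $v_\xi$ has loss $-L/32$ in every round. ∎

## References

[1] N. Nayman, A. Noy, T. Ridnik, I. Friedman, R. Jin, L. Zelnik-Manor. XNAS: Neural architecture search with expert advice. arXiv:1906.08031, 2019.

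[2] H. Liu, K. Simonyan, Y. Yang. DARTS: Differentiable architecture search. ICLR, 2019.

[3] J. Kivinen, M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. Information and Computation, 1997.

[4] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[5] O.-A. Maillard, R. Munos. Online learning in adversarial Lipschitz environments. ECML PKDD, 2010.

[6] W. Krichene, M. Balandat, C. Tomlin, A. Bayen. The Hedge algorithm on a continuum. ICML, 2015.

[7] A. Suggala, P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. ALT, 2020.

[8] A. Héliou, M. Martin, P. Mertikopoulos, T. Rahier. Online non-convex optimization with imperfect feedback. NeurIPS, 2020.

[9] E. Hazan, K. Singh, C. Zhang. Efficient regret minimization in non-convex games. ICML, 2017.

[10] U. Ghai, Z. Lu, E. Hazan. Non-convex online learning via algorithmic equivalence. NeurIPS, 2022.

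[11] A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.

[12] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM Journal on Optimization, 2019.

[13] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

[14] E. de Klerk, M. Laurent, Z. Sun. An alternative proof of a PTAS for fixed-degree polynomial optimization over the simplex. Mathematical Programming, 2015.

[15] A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. JMLR, 2015.

[16] A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, 2008.

[17] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

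[18] F. Brandão, A. Harrow. Quantum de Finetti theorems under local measurements with applications. STOC, 2013.

[19] S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.

[20] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.

[21] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[22] N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. NeurIPS, 2011.

[23] T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. Canadian Journal of Mathematics, 1965.
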